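\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\numberwithin{equation}{section}

\newcommand{\sumi}{\sum_{i=1}^n}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\pto}{\overset{p}{\rightarrow}}

\begin{document}

\title{A Second-Moment Proof of Asymptotic Normality for Recurrent Events Analysis With Informative Clinical Visits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In electronic health records, time-dependent covariates are recorded only at clinical visits, whose timing may depend on a patient's history. For such data, Sun, McCulloch, Marr, and Huang (2020) estimated the proportional rate model by inverse-rate-weighting and kernel smoothing, and showed that their estimator is asymptotically normal at the $\sqrt n$ rate. Their proof uses empirical process theory and several expansions from earlier papers. In this paper, we give a short, self-contained proof that covers the whole range of bandwidths. The smoothed covariate mean is a weighted average of bounded vectors, so it stays bounded however small its denominator becomes. An algebraic identity then reduces its linearization to second moments at a fixed time. One lemma handles both estimation steps, and no uniform convergence of the smoother is needed. We also correct a factor in the printed covariance formula, and show that boundedness of the kernel, which is implicit in the original proof, cannot be omitted.
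\end{abstract}

\section{Introduction}

An electronic health record (EHR) contains a patient's biomarker values only at the times when the patient was seen. In a study of recurrent events, some of these encounters are \emph{event visits}, at which the outcome is diagnosed, and the rest are \emph{non-event visits}. The proportional rate model \citep{lin2000} is usually fitted by comparing the covariates at each event with a weighted mean over everyone then under follow-up. This mean cannot be computed from EHR data, because most patients at risk have no measurement at that time.

Kernel smoothing offers a remedy that needs no model for the covariate process. \citet{cao2015} used kernel weights in the proportional hazards model with sparsely measured covariates, and \citet{li2016} estimated the missing mean from nearby non-event visits. Both treated the visit times as noninformative. \citet{sun2020} let the visits depend on the observed history, and weighted each visit by the inverse of its fitted rate. Their main result, Theorem 3.1, states that the resulting two-step estimator is asymptotically normal at the $\sqrt n$ rate for bandwidths $h\propto n^{-\nu}$, $1/4<\nu<1/2$.

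Their proof, the only one we know of, has four main ingredients. Bracketing numbers and an exponential inequality for empirical processes give convergence of the smoother, uniformly in time and in both parameters. Consistency follows from a lemma of \citet{nan2013}. The expansion of the first-step estimator is taken from \citet{lin2000}. Finally, the score is linearized with two remainder estimates, for which the reader is referred to arguments in \citet{li2016}.

In this article, we replace these ingredients with two elementary lemmas, both proved in full. The first linearizes a ratio of sample means integrated against a counting process, with expected error of order $1/(nh)$. It is used only at the true parameter values, where it supplies the score and its derivative for both steps. The second locates the root of a concave score. The limit theorems needed are the law of large numbers, the central limit theorem, bounded convergence, and Lebesgue's differentiation theorem.

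The individual devices have precedents. Expanding a ratio and bounding the remainder by viewing the ratio as a weighted average goes back to \citet{collomb1977} and was developed by \citet{doukhan2009}. Our treatment of a double sum is the projection argument of \citet{hoeffding1948}, which \citet{powell1989} applied to kernel estimators; \citet{roden2026} gives a similar calculation for unsmoothed counting process integrals. Removing the kernel from the linear term by mean-square convergence is as in \citet[Section 8]{newey1994}, and the use of concavity follows \citet{andersen1982} and \citet{hjort1993}. Our contribution is to combine them into a proof that needs no uniform control of the random denominator.

Section 2 reviews the two rate models. Section 3 defines the estimator, states the theorem, and examines the condition on the kernel. Section 4 contains a brief discussion. The regularity conditions and all proofs are in the Appendix.

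\section{Model Setup}

The models in this section are those of \citet{sun2020}. Let $C$ be the censoring time, $R(t)=I(C\ge t)$ the at-risk indicator, and $[0,\tau]$ the period of analysis.

\subsection{The recurrent event outcome model}

Let $N^*(t)$ count event visits, let $N(t)=N^*(t\wedge C)$, and let $Z(t)\in\mathbb R^p$ be the covariate process. The proportional rate model with independent censoring is
\begin{equation}\label{modelN}
E\{dN^*(t)\mid Z(t),C\ge t\}=\exp\{\beta_0^\top Z(t)\}\mu_0(t)\,dt,
\end{equation}
with $\mu_0$ unspecified. For $k=0,1$, put $s^{(k)}(t)=E[R(t)Z(t)^k\exp\{\beta_0^\top Z(t)\}]$, and define the covariate mean function $\mE=s^{(1)}/s^{(0)}$. Under (\ref{modelN}), $N$ has marginal rate $\mu_c=s^{(0)}\mu_0$, and $E\{Z(t)dN(t)\}=s^{(1)}(t)\mu_0(t)dt$. Hence
\begin{equation}\label{unbiased}
E\int_0^\tau\{Z(t)-\mE(t)\}\,dN(t)=0.
\end{equation}

\subsection{The non-event visit time model}

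Let $O^*(t)$ count non-event visits, let $O(t)=O^*(t\wedge C)$, and let $X(t)\in\mathbb R^q$ be a known function of baseline characteristics and the history observed before $t$. Visiting at random (VAR), independent censoring, and a Cox-type model for the visits together state that
\begin{equation}\label{modelO}
E\{dO^*(t)\mid Z(t),X(t),C\ge t\}=\exp\{\alpha_0^\top X(t)\}\lambda_0(t)\,dt,
\end{equation}
with $\lambda_0$ unspecified. The dependence between $N$ and $O$ is otherwise unrestricted.

Each model determines a weighted population average. For a bounded process of the form $F(t)=f\{Z(t),X(t)\}$, write
\[
P_tF=\frac{E[R(t)F(t)e^{\beta_0^\top Z(t)}]}{s^{(0)}(t)},\qquad
Q_tF=\frac{E[R(t)F(t)e^{\alpha_0^\top X(t)}]}{\eta(t)},
\]
where $\eta(t)=E[R(t)e^{\alpha_0^\top X(t)}]$. Thus $\mE(t)=P_tZ$, and we set $\mX(t)=Q_tX$. With $w(t)=\exp\{\beta_0^\top Z(t)-\alpha_0^\top X(t)\}$ and $g=s^{(0)}\lambda_0$, Model (\ref{modelO}) gives
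\begin{equation}\label{key}
E\{dO(t)\}=\eta(t)\lambda_0(t)\,dt,\qquad E\{F(t)w(t)\,dO(t)\}=g(t)\,P_tF\,dt.
\end{equation}

\section{Model Estimation}

\subsection{Estimation under VAR}

Let $K$ be a kernel, $K_h(x)=K(x/h)/h$, and $t\vee h=\max(t,h)$. From $n$ subjects, form
\begin{align*}
\widehat\mX(t,\alpha)&=\frac{\sumi R_i(t)X_i(t)e^{\alpha^\top X_i(t)}}{\sumi R_i(t)e^{\alpha^\top X_i(t)}},\\
\widehat\mE(t,\beta,\alpha)&=\frac{\sumi\int_0^\infty K_h(t\vee h-s)Z_i(s)e^{\beta^\top Z_i(s)-\alpha^\top X_i(s)}\,dO_i(s)}
{\sumi\int_0^\infty K_h(t\vee h-s)e^{\beta^\top Z_i(s)-\alpha^\top X_i(s)}\,dO_i(s)}.
\end{align*}
Centering the kernel at $t\vee h$ is the boundary correction of \citet{sun2020}. We set $0/0=0$; the Appendix shows that this choice is immaterial. The estimating functions are
\begin{align*}
U_1(\alpha)&=\frac1n\sumi\int_0^\tau\{X_i(t)-\widehat\mX(t,\alpha)\}\,dO_i(t),\\
U_2(\beta,\alpha)&=\frac1n\sumi\int_0^\tau\{Z_i(t)-\widehat\mE(t,\beta,\alpha)\}\,dN_i(t).
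\end{align*}
One first solves $U_1(\widehat\alpha)=0$ and then $U_2(\widehat\beta,\widehat\alpha)=0$.

To describe the limit, write $\cov_P(F,G)=P(FG^\top)-(PF)(PG)^\top$ for any average $P$, and define
\[
D_1=\int_0^\tau\cov_{Q_t}(X,X)\,\eta\lambda_0\,dt,\quad
D=\int_0^\tau\cov_{P_t}(Z,Z)\,\mu_c\,dt,\quad
H=\int_0^\tau\cov_{P_t}(Z,X)\,\mu_c\,dt.
\]
Here and below the argument $t$ is often suppressed. The contributions of subject $i$ to the two steps are
\begin{align*}
\psi_i&=D_1^{-1}\int_0^\tau(X_i-\mX)\big(dO_i-R_ie^{\alpha_0^\top X_i}\lambda_0\,dt\big),\\
\phi_i&=\int_0^\tau(Z_i-\mE)\Big(dN_i-\frac{\mu_c}{g}\,w_i\,dO_i\Big)+H\psi_i.
\end{align*}

\begin{theorem}[\citealp{sun2020}]\label{main}
Assume Models (\ref{modelN}) and (\ref{modelO}) and conditions (C1)--(C6) in the Appendix. With probability tending to one, the roots $\widehat\alpha\in\mathbb R^q$ and $\widehat\beta\in\mathbb R^p$ exist and are unique. Moreover,
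\[
\sqrt n(\widehat\beta-\beta_0)=D^{-1}n^{-1/2}\sumi\phi_i+o_p(1)\overset{d}{\longrightarrow}N(0,\Sigma),
\qquad \Sigma=D^{-1}E(\phi_1\phi_1^\top)D^{-1}.
\]
\end{theorem}

The covariance is that of \citet{sun2020} with one correction. In the arXiv version, the coefficient of $\psi_i$ is printed as $\int_0^\tau\{P_t(ZX^\top)-s^{(1)}(t)(P_tX)^\top\}\mu_c\,dt$, whereas $H$ has $s^{(1)}/s^{(0)}$ in place of $s^{(1)}$. As a check, adding a constant vector to $X$ leaves both estimators and $H$ unchanged, but in general alters the printed coefficient.

\subsection{Estimation when the kernel is unbounded}

The conditions listed by \citet{sun2020} ask only that $K$ be a symmetric density on $[-1,1]$, while their proof also uses that $K$ has finite total variation. We use the weaker property that $K$ is bounded. The next result, which plays no part in the proof of Theorem \ref{main}, shows that some such requirement is needed.

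\begin{proposition}\label{counter}
Let $K(x)=\frac38|x|^{-1/4}I(0<|x|\le1)$ and $h\propto n^{-\nu}$, $1/4<\nu<1/2$. There are a constant $\kappa>0$ and a distribution satisfying (\ref{modelN}), (\ref{modelO}), (C6), and conditions (A1)--(A8) of \citet{sun2020} such that, with probability tending to one, $U_2(\cdot,\widehat\alpha)$ has no root within distance $\kappa/\log n$ of $\beta_0$.
\end{proposition}

\section{Discussion}

In this paper, we derived the limiting distribution of the inverse-rate-weighted estimator from second moments and concavity. The argument accounts for both ends of the bandwidth range. Smoothing contributes a bias of order $h^2$ to the score, and linearization contributes an error of order $1/(nh)$. For $h\propto n^{-\nu}$, both bounds are $o(n^{-1/2})$ exactly when $1/4<\nu<1/2$.

Several of the original assumptions turn out to be unnecessary. The covariate paths, the event rate, and the kernel need only be bounded, rather than of bounded variation. Smoothness in time is used only at the true parameter values, and the roots need not be confined to compact sets.

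\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\bigskip
\begin{center}\textbf{APPENDIX}\end{center}

The regularity conditions are as follows, where $\tau'>\tau$ is a constant. Brackets give the corresponding conditions of \citet{sun2020}.
\begin{itemize}
\item[(C1)] The observed data of the $n$ subjects are independent and identically distributed. [A1]
\item[(C2)] $N(\tau)$ and $O(\tau')$ are bounded by a constant, as are the jointly measurable processes $Z$ and $X$ on $[0,\tau']$ and the rate $\mu_c$ on $[0,\tau]$. [A3, A4, A6]
\item[(C3)] On $[0,\tau']$, the functions $s^{(0)}$, $s^{(1)}$, and $\lambda_0$ have bounded second derivatives, and $s^{(0)}$ and $\lambda_0$ are positive. [A5, A6]
\item[(C4)] $K$ is a bounded symmetric density that vanishes outside $[-1,1]$. [A7]
\item[(C5)] $nh^2\to\infty$ and $nh^4\to0$. [A8]
\item[(C6)] The nonnegative definite matrices $D_1$ and $D$ are nonsingular.
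\end{itemize}
These ask for nothing beyond what the original theorem and its proof use. Bounded total variation in (A4) is understood as in \citet{lin2000}, with a nonrandom bound that includes the initial value. Condition (C4) was discussed in Section 3.2, and (C6) is needed to define $\Sigma$.

\section*{Proof of Theorem \ref{main}}

A bar denotes an average over the $n$ subjects. Integrals in $t$ run over $[0,\tau]$, and $c$ denotes a nonrandom constant, free of $n$ and $h$, whose value may change.

\begin{lemma}\label{ratio}
Let $(N_i,A_i,B_i)$, $i\le n$, be i.i.d., where $N_i$ is a counting process and $A_i,B_i$ are jointly measurable real processes. Suppose that $1/n\le h\le1$ and that, for a constant $L$ and all $t\in[0,\tau]$,
\[
N_i(\tau)\le L,\qquad 0\le A_i(t)\le L/h,\qquad |B_i(t)|\le LA_i(t),\qquad 1/L\le EA_i(t)\le L.
\]
Put $m=EN_1$, $a=EA_1$, $r=EB_1/a$, $\xi_i=(B_i-rA_i)/a$, and $\Delta=\bar B/\bar A-r$. Then, with $c$ depending only on $L$,
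\[
\text{\rm(i)}\quad E\int\Delta^2\,d\bar N\le\frac{c}{nh},\qquad\qquad
\text{\rm(ii)}\quad E\left|\int\Delta\,d\bar N-\int\bar\xi\,dm\right|\le\frac{c}{nh}.
\]
\end{lemma}

\begin{proof}
Let $\delta_i=1-A_i/a$. We have $\Delta\bar A/a=\bar\xi$, even if $\bar A=0$, because then $\bar B=0$. Equivalently, $\Delta=\bar\xi+\bar\delta\Delta$. Since $|\Delta|\le2L$, it follows that
\begin{equation}\label{identity}
|\Delta|\le|\bar\xi|+2L|\bar\delta|,\qquad
|\Delta-\bar\xi|=|\bar\delta|\,|\Delta|\le c(\bar\xi^{\,2}+\bar\delta^{\,2}).
\end{equation}
At each $t$, the variables $\xi_i$ and $\delta_i$ have mean zero and absolute value at most $c(1+A_i)\le c/h$. Their variances are at most $c/h$, since $EA_i^2\le L^2/h$. By symmetry, and by separating subject 1 from the others,
\[
E\int\bar\xi^{\,2}d\bar N=E\int\bar\xi^{\,2}dN_1
\le\frac2{n^2}E\int\xi_1^2\,dN_1+\frac2{n^2}\int E\Big(\sum_{j\ge2}\xi_j\Big)^2dm
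\le\frac{c}{(nh)^2}+\frac{c}{nh}.
\]
The same bound holds for $\bar\delta$. With (\ref{identity}), this proves (i) and gives $E\int|\Delta-\bar\xi|\,d\bar N\le c/(nh)$.

For (ii), it remains to bound
\[
\int\bar\xi\,d(\bar N-m)=\frac1{n^2}\sum_{i,j}G_{ij},\qquad G_{ij}=\int\xi_j\,d(N_i-m),\qquad |G_{ij}|\le c/h.
\]
The diagonal terms contribute at most $c/(nh)$. For $i\ne j$, the term $G_{ij}$ has conditional mean zero given either one of its two subjects. Hence off-diagonal terms $G_{ij}$ and $G_{kl}$ are orthogonal unless $\{i,j\}=\{k,l\}$, as one sees by integrating out a subject that appears only once. Therefore $E(n^{-2}\sum_{i\ne j}G_{ij})^2\le c/(nh)^2$, and (ii) follows.
\end{proof}

We apply Lemma \ref{ratio} to vectors and matrices entry by entry.

\begin{lemma}\label{root}
Let $U_n$ be the gradient of a smooth random concave function on $\mathbb R^d$, and let the second derivatives of $U_n$ be bounded by $c$. Suppose that $U_n(\theta_0)=O_p(n^{-1/2})$ and $\partial U_n(\theta_0)\pto-J$, where $J$ is positive definite. Then, with probability tending to one, $U_n$ has a unique zero $\widehat\theta$, and $\widehat\theta-\theta_0=J^{-1}U_n(\theta_0)+o_p(n^{-1/2})$.
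\end{lemma}

\begin{proof}
Take $\theta_0=0$. Uniformly on the ball $|\theta|\le n^{-1/3}$, we have $\partial U_n(\theta)=-J+o_p(1)$, and so
\begin{equation}\label{taylor}
U_n(\theta)=U_n(0)-\{J+o_p(1)\}\theta.
\end{equation}
On the boundary of the ball, $\theta^\top U_n(\theta)=-\theta^\top J\theta+o_p(n^{-2/3})$. Thus, with probability tending to one, $\theta^\top U_n(\theta)<0$ on the whole boundary and $\partial U_n$ is negative definite on the whole ball. The concave function then attains its maximum over the ball at an interior point $\widehat\theta$, which is the only zero of $U_n$ in the ball. There is no zero outside, because $v\mapsto\theta^\top U_n(v\theta)$ is nonincreasing. Setting $\theta=\widehat\theta$ in (\ref{taylor}) gives the expansion.
\end{proof}

\paragraph{Step 1: derivatives of the estimating functions.}
For finitely many points $x_k$ and weights $b_k\ge0$, not all zero, the function $\theta\mapsto\log\sum_kb_ke^{\theta^\top x_k}$ is convex. Its first three derivatives are the mean, covariance, and third central moments of the $x_k$ under probabilities proportional to $b_ke^{\theta^\top x_k}$. Now $\widehat\mX$ is such a mean, with $\theta=\alpha$ and points $X_i(t)$. Likewise $\widehat\mE$ is the first block of such a mean, with $\theta=(\beta,\alpha)$ and points given by $(Z_i,-X_i)$ at the non-event visits. If all weights vanish, the mean is identically zero in $\theta$.

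Hence $U_1$ and $U_2(\cdot,\alpha)$ are gradients of smooth concave functions. By (C2), all first and second derivatives of $U_1$ and $U_2$ are bounded by $c$. At the true parameter values,
\begin{equation}\label{derivs}
\begin{gathered}
\partial_\alpha U_1=-\int\cov_{\widehat Q_t}(X,X)\,d\bar O,\\
\partial_\beta U_2=-\int\cov_{\widehat P_t}(Z,Z)\,d\bar N,\qquad
\partial_\alpha U_2=\int\cov_{\widehat P_t}(Z,X)\,d\bar N,
\end{gathered}
\end{equation}
where $\widehat Q_t$ and $\widehat P_t$ denote averaging with the weights of $\widehat\mX(t,\alpha_0)$ and $\widehat\mE(t,\beta_0,\alpha_0)$, respectively.

\paragraph{Step 2: the visit model.}
Apply Lemma \ref{ratio} with $O_i$ in place of $N_i$, with $1$ in place of $h$, and with $A_i=R_ie^{\alpha_0^\top X_i}$ and $B_i=F_iA_i$. Here $a=\eta$ is bounded away from zero, because $s^{(0)}(\tau)>0$ implies $\Pr(C\ge\tau)>0$. Also $r(t)=Q_tF$ and $dm=\eta\lambda_0\,dt$.

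Part (i) gives $E\int|\widehat Q_tF-Q_tF|\,d\bar O\to0$ for $F=X$ and $F=XX^\top$. Since all these averages are bounded, replacing $\widehat Q_t$ by $Q_t$ in (\ref{derivs}) costs $o_p(1)$. The law of large numbers then yields $\partial_\alpha U_1(\alpha_0)\pto-D_1$. Part (ii) with $F=X$ gives
\[
U_1(\alpha_0)=\frac1n\sumi\int(X_i-\mX)\,dO_i-\int\bar\xi\,dm+O_p(n^{-1})=D_1\bar\psi+O_p(n^{-1}).
\]
The $\psi_i$ are bounded, and have mean zero by (\ref{modelO}). Lemma \ref{root} shows that $\widehat\alpha$ exists and is unique with probability tending to one, and that
\begin{equation}\label{alpha}
\widehat\alpha-\alpha_0=\bar\psi+o_p(n^{-1/2})=O_p(n^{-1/2}).
\end{equation}

\paragraph{Step 3: the slopes of the event score.}
Take $n$ so large that $1/n\le h\le\min(1,\tau,\tau'-\tau)$, and put
\[
A_i(t)=\int_0^{\tau'}K_h(t\vee h-s)w_i(s)\,dO_i(s),\qquad
B_i(t)=\int_0^{\tau'}K_h(t\vee h-s)F_i(s)w_i(s)\,dO_i(s).
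\]
Then $\bar B(t)/\bar A(t)=\widehat P_tF$, and (\ref{key}) gives
\begin{equation}\label{means}
a(t)=\int_0^{\tau'}K_h(t\vee h-s)g(s)\,ds,\qquad
a(t)r(t)=\int_0^{\tau'}K_h(t\vee h-s)g(s)\,P_sF\,ds.
\end{equation}
The kernel window lies in $[0,\tau']$, where $g$ is continuous and positive. So $a$ is bounded above and away from zero, and the other hypotheses of Lemma \ref{ratio} follow from (C2) and (C4).

For any bounded measurable $v$ on $\mathbb R$, Lebesgue's differentiation theorem gives, for almost every $x$,
\begin{equation}\label{lebesgue}
\left|\int_{\mathbb R}K_h(x-y)v(y)\,dy-v(x)\right|\le\frac{\sup K}{h}\int_{x-h}^{x+h}|v(y)-v(x)|\,dy\to0.
\end{equation}
Hence $r(t)\to P_tF$ boundedly for almost every $t$. By Lemma \ref{ratio}(i),
\[
E\int|\widehat P_tF-P_tF|\,d\bar N\le c(nh)^{-1/2}+\int|r(t)-P_tF|\,\mu_c(t)\,dt\to0.
\]
Taking $F=Z$, $X$, $ZZ^\top$, and $ZX^\top$, we may replace $\widehat P_t$ by $P_t$ in (\ref{derivs}) as in Step 2. The law of large numbers gives
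\begin{equation}\label{slopes}
\partial_\beta U_2(\beta_0,\alpha_0)\pto-D,\qquad \partial_\alpha U_2(\beta_0,\alpha_0)\pto H.
\end{equation}

\paragraph{Step 4: the value of the event score.}
Keep the notation of Step 3, with $F=Z$. The functions $g$ and $g\mE=s^{(1)}\lambda_0$ have bounded second derivatives, and $K$ is symmetric. By Taylor's formula, the integrals in (\ref{means}) are within $ch^2$ of the values of these functions at $t\vee h$. Therefore
\begin{equation}\label{bias}
|a(t)-g(t)|+|r(t)-\mE(t)|\le ch^2+ch\,I(t<h),\qquad 0\le t\le\tau.
\end{equation}
Since $\mu_c$ is bounded, $E\int|r-\mE|\,d\bar N\le ch^2$. Write $\widehat\mE(\cdot,\beta_0,\alpha_0)=\mE+(r-\mE)+\Delta$ and apply Lemma \ref{ratio}(ii) to obtain
\begin{equation}\label{score}
U_2(\beta_0,\alpha_0)=\frac1n\sumi\left\{\int(Z_i-\mE)\,dN_i-\zeta_{ni}\right\}+O_p\Big(h^2+\frac1{nh}\Big).
\end{equation}
The remainder is $o_p(n^{-1/2})$ by (C5). The vectors $\zeta_{ni}=\int\xi_i\mu_c\,dt$ have mean zero, and by Fubini's theorem
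\[
\zeta_{ni}=\int_0^{\tau'}\left[\int_0^\tau K_h(t\vee h-s)\frac{Z_i(s)-r(t)}{a(t)}\mu_c(t)\,dt\right]w_i(s)\,dO_i(s).
\]

We now find the limit of the bracket. Because $\int_0^\tau K_h(t\vee h-s)\,dt\le1+\sup K$, it is bounded by $c$. By (\ref{bias}), it changes by at most $ch$ when $(r,a)$ is replaced by $(\mE,g)$. Once $2h<s$, we may also replace $t\vee h$ by $t$, since both kernels vanish for $t<h$. Apply (\ref{lebesgue}) to $\mu_c/g$ and $\mE\mu_c/g$, extended by zero outside $[0,\tau]$. For $s$ outside a nonrandom null set, the bracket then tends to $I(s\le\tau)\{Z_i(s)-\mE(s)\}\mu_c(s)/g(s)$. By (\ref{key}), $O_i$ almost surely has no jump in that set. Thus, boundedly and almost surely,
\[
\zeta_{ni}\to\zeta_i=\int(Z_i-\mE)\frac{\mu_c}{g}\,w_i\,dO_i.
\]
It follows that $E\zeta_i=0$ and, by independence,
\[
E\Big|n^{-1/2}\sumi(\zeta_{ni}-\zeta_i)\Big|^2=E|\zeta_{n1}-\zeta_1|^2\to0.
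\]
So (\ref{score}) holds with $\zeta_i$ in place of $\zeta_{ni}$ and with remainder $o_p(n^{-1/2})$.

\paragraph{Step 5: asymptotic normality.}
The second derivatives of $U_2$ are bounded. Hence (\ref{alpha}), (\ref{slopes}), and Step 4 give $\partial_\beta U_2(\beta_0,\widehat\alpha)\pto-D$ and
\[
U_2(\beta_0,\widehat\alpha)=U_2(\beta_0,\alpha_0)+\{H+o_p(1)\}(\widehat\alpha-\alpha_0)=\bar\phi+o_p(n^{-1/2}).
\]
The $\phi_i$ are i.i.d.\ and bounded, and they have mean zero by (\ref{unbiased}) and $E\zeta_i=0$, $E\psi_i=0$. Lemma \ref{root}, applied to $U_2(\cdot,\widehat\alpha)$, gives the existence, uniqueness, and expansion of $\widehat\beta$. The central limit theorem completes the proof. \qed

\paragraph{Remark on empty windows.}
In Step 3, the bounds $A_j\le c/h$ and $EA_j\ge1/c$ imply $\Pr\{A_j(t)>0\}\ge h/c^2$. The expected number of event times in $[0,\tau]$ at which $\bar A=0$ is therefore at most $cn(1-h/c^2)^{n-1}$, which tends to zero by (C5). With probability tending to one, $U_2$ does not depend on the value assigned to $0/0$.

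\section*{Proof of Proposition \ref{counter}}

Take $\tau=1$, $\tau'=3/2$, and $C=2$. Let $Z$, $V$, and $\epsilon$ be independent, with $Z$ uniform on $\{-1,1\}$, $V$ uniform on $[0,2)$, and $\Pr(\epsilon\le x)=1/(1-\log x)$ for $0<x\le1$. Both models use the baseline covariate $X=Z$. A subject has one non-event visit, at $V$, and one event visit, at $T$. Modulo 2, set $T=V+\epsilon$ if $Z=1$ and $T=V+1$ if $Z=-1$. Then $T$ is uniform on $[0,2)$ and independent of $(Z,\epsilon)$. The models and the stated conditions hold with $\alpha_0=\beta_0=0$ and $\mu_0=\lambda_0=D=D_1=1/2$.

Let $n$ be large and $I_i=I(T_i\le1)$. When $I_i=1$, write $\widehat\mE(T_i,0,0)=\pi_iZ_i+(1-\pi_i)e_i$. Here $\pi_i\in[0,1]$ is subject $i$'s share of the kernel weight, and $e_i$ is the smoother computed from the other subjects. If $Z_i=-1$, then $\pi_i=0$, so $\pi_iZ_i=\pi_i$. The first inequality in (\ref{identity}) does not use the upper bound on $A_i$. Apply it to the other subjects, conditionally on $T_i$, with $a=1/2$ and $r=0$. Since $\int K^2<\infty$, we get $E(I_i|e_i|)\le c(nh)^{-1/2}$. As $E(I_iZ_i)=0$,
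\[
U_2(0,0)=-\frac1n\sumi I_i\pi_i+O_p\{(nh)^{-1/2}\}.
\]

Let $\chi_i=I(Z_i=1,\ h\le T_i\le1,\ \epsilon_i\le n^{-8})$, so that $E\chi_i\sim1/(32\log n)$. When $\chi_i=1$, the subject's own weight is $K_h(\epsilon_i)\ge3n^2/8$, while the total weight of the others has conditional mean $(n-1)/2$. Hence $E\{\chi_i(1-\pi_i)\}\le c/n$. Since $I_i\ge\chi_i$ and $\bar\chi=E\chi_1+O_p(n^{-1/2})$,
\[
U_2(0,0)\le-\frac{1+o_p(1)}{32\log n}.
\]
Steps 1 and 2 above do not use boundedness of $K$. They give $|U_2(\beta,\widehat\alpha)-U_2(0,0)|\le c|\beta|+c|\widehat\alpha|$ for all $\beta$, with $\widehat\alpha=O_p(n^{-1/2})$. The claim follows with $\kappa=1/(64c)$. \qed

\end{document}
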